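# ON THE POWER OF COEFFICIENT TIGHTENING WITH COVERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how far a 0-1 program with $n$ variables and a non-negative objective can be tightened by repeatedly combining constraints and modifying their coefficients along covers. Suppose first that each modification is checked against the current LP relaxation. For packing and covering programs with a fixed number of constraints, the worst relative gap after $r$ rounds is $\Theta(\log(n/r)/r)$ when $\log_2 n\le r\le n/512$. For packing programs with arbitrarily many constraints and all implied covers appended, the worst ratio of the LP bound to the optimum is $(1+o(1))\ln(n/r)$ as $n/r\to\infty$. If modifications are checked against covers only, the worst ratio for maximization is $(1+o(1))\ln n$ even after infinitely many steps, and the integer hull of a single knapsack constraint need not be reached.

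**Key words:** maximal covers, coefficient reduction, tighter formulations, integrality gap.

**MSC:** 90C10

## 1. INTRODUCTION

We study the 0-1 program

$$\max\{cx \mid Ax\le b,\ x\in\{0,1\}^n\} \tag{1}$$

with $m$ constraints and index set $J=\{1,\dots,n\}$. It is a **packing program** if $0\le a_{ij}\le b_i$ for all $i,j$. A **covering program** has the form $\min\{cx\mid Ax\ge b,\ x\in\{0,1\}^n\}$ with $A,b\ge0$. In all cases $S$ denotes the set of feasible 0-1 points, $P\subseteq[0,1]^n$ the LP relaxation and $z^*$ the optimal value. We assume that $S\ne\emptyset$, $c\ge0$ and $z^*>0$.

Covers can be used to reduce or increase the coefficients of a constraint, see Dietrich et al. (1993). Escudero-Muñoz (2002) characterized the maximal covers implied by a knapsack constraint with this use in view. In their Example 4, tightening produces a complete description of the knapsack polytope. This raises the question of how close repeated tightening comes to the integer hull in general, and how fast.

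The answer depends on the information used to check a modification.

1. **Checking against the current LP relaxation, $m$ fixed.** For packing and covering programs and $\log_2n\le r\le n/512$, the worst relative gap after $r$ rounds is $\Theta(\log(n/r)/r)$ (Theorem 1). In particular, $O(\log n)$ rounds give any fixed accuracy. The lower bound holds for one knapsack constraint with all its maximal covers appended.
2. **The same check, $m$ arbitrary.** For packing programs with all implied covers appended, the worst ratio after $r$ rounds is $(1+o(1))\ln(n/r)$ as $n/r\to\infty$ (Theorem 2).
3. **Checking against covers only.** The limit of the process has worst ratio $(1+o(1))\ln n$ for problem (1). With probability tending to one, it also misses the integer hull of a knapsack constraint with uniform random weights and capacity a quarter of their sum (Theorem 3).

Strengthening one coefficient at a time by linear programming was studied by Andersen-Pochet (2010). Such steps produce lift-and-project cuts, see Balas et al. (1993), and $n$ rounds of them give the integer hull. They approximate it slowly, however. Even the stronger Sherali-Adams hierarchy leaves a ratio close to 2 on the knapsack problem for linearly many rounds, see Karlin et al. (2011). For one covering constraint, the ratio remains unbounded after linearly many Lasserre rounds or any fixed number of Chvátal-Gomory rounds, see Kurpisz et al. (2017) and Faenza et al. (2018).

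Theorem 1 thus shows that modifying the coefficients of a whole cover at once reduces the number of rounds exponentially. For related lower bounds on rounds of aggregation cuts, see Bodur et al. (2018).

Section 2 defines the tightening operation, and Section 3 gives the tool for the upper bounds. Sections 4, 5 and 6 prove the three theorems. Section 7 contains the conclusions.

## 2. TIGHTENING ALONG A COVER

For $F\subseteq J$ write $X(F)=\sum_{j\in F}x_j$.

**Definition 1.** A **cover** consists of a set $C\subseteq J$, a partition $C=C^+\cup C^-$ and an integer $1\le k_C\le|C|$. Its **slack** is

$$s(x)=k_C-|C^-|-X(C^+)+X(C^-).$$

It is **implied** if $s\ge0$ on $S$, and **trivial** if $k_C=|C|$.

Thus $s(x)=k-\sigma x$ with $k$ an integer and $\sigma\in\{0,\pm1\}^n$. The slacks of trivial covers are the functions $\sum_{j\in C}|x_j-v_j|$ on $[0,1]^n$, where $v\in\{0,1\}^C$.

Let $R$ be the set of points of $[0,1]^n$ satisfying every inequality that has coefficients in $\{0,\pm1\}$ and is valid for $S$. These inequalities include those of all implied covers.

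**Definition 2.** Let $g(x)\ge0$ be a linear inequality valid for $P$, let $s$ be the slack of a cover and let $\Delta\ge0$. A **tightening step** appends

$$g(x)-\Delta s(x)\ge0, \tag{2}$$

provided that (2) holds on $P\cap\{s\ge1\}$.

Inequality (2) holds automatically on $P\cap\{s\le0\}$. Hence it is valid for $S$, whether or not the cover is implied. The choices $s=x_j$ and $s=1-x_j$ give the classical increasing and reduction of one coefficient.

**Example 1.** Example 4 of Escudero-Muñoz (2002) concerns the constraint

$$x_1+x_2+x_3+x_4+3x_5+4x_6\le4.$$

For $\emptyset\neq F\subseteq\{1,2,3,4\}$ take $g=4-X(F)-3x_5-4x_6$, $s=1-x_5-x_6$ and $\Delta=4-|F|$. The step gives

$$X(F)+(|F|-1)x_5+|F|x_6\le|F|.$$

The reduction in their Example 1 is also a step of this kind, with $\Delta=8$.

Proposition 1 shows that tightening steps give exactly the split cuts, in the sense of Cook et al. (1990), whose disjunction comes from a cover.

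**Proposition 1.** Appending to a polytope $P$ the results of all steps with a given slack $s$ produces

$$P_s=\operatorname{conv}\big((P\cap\{s\le0\})\cup(P\cap\{s\ge1\})\big).$$

**Proof.** Every inequality (2) is valid for $P_s$. Conversely, let $h\ge0$ be valid for $P_s$. There is $\Delta\ge0$ such that $g=h+\Delta s\ge0$ on $P$. This follows from LP duality if $P\cap\{s\le0\}\ne\emptyset$, and from compactness otherwise. Then $h=g-\Delta s$ results from a step. ∎

**Definition 3.** A **round** replaces $P$ by $T(P)=\bigcap_sP_s$, where $s$ ranges over the slacks of all covers. The result of $r$ rounds is denoted by $T^r(P)$.

Each $T^r(P)$ is a polytope containing $S$. Our upper bounds on rounds use only trivial covers, while our lower bounds allow all covers. So they remain valid if steps are restricted to implied covers.

## 3. POINTS THAT SURVIVE SEVERAL ROUNDS

In this section $P$ is any polytope in $[0,1]^n$. For $\kappa>0$ let

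$$\varphi(\kappa)=\kappa\big(1+\ln(1+n/\kappa)\big),$$

which is an increasing function.

Lemma 1 shows that a set of variables with small total value can be made integral in few rounds. The use of entropy to bound a number of conditioning steps is known from Barak et al. (2011).

**Lemma 1.** Let $G\subseteq J$, $\kappa\ge1$ and $t=\lfloor40\varphi(\kappa)\rfloor\le r$. Every $x\in T^r(P)$ with $X(G)\le\kappa$ is the mean of a random point of $T^{r-t}(P)$ that is integral on $G$ with probability at least $1/2$.

**Proof.** We move the point at random at most $t$ times, stopping when it is integral on $G$. Let the current point be $x\in T^i(P)$. Let $v$ be a nearest 0-1 vector and put $d_j=|x_j-v_j|\le1/2$.

- If $\sum_{j\in G}d_j\le3/4$, take $C=G$. This is a move of type I.
- Otherwise take $C\subseteq G$ with $1/4\le\sum_{j\in C}d_j\le3/4$. This is a move of type II.

Let $s$ be the slack of the trivial cover defined by $C$ and $v$. By Proposition 1,

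$$x=(1-\lambda)x'+\lambda x'',\qquad x',x''\in T^{i-1}(P),\qquad s(x')=0,\quad s(x'')\ge1.$$

Here $0<\lambda\le s(x)\le3/4$. Move to $x'$ with probability $1-\lambda$ and to $x''$ with probability $\lambda$. This preserves the mean.

A move of type I ends the process with probability at least $1/4$. So the expected number of such moves is at most 4.

Let $h(u)=-u\ln u-(1-u)\ln(1-u)$ and $H(x)=\sum_{j\in G}h(x_j)$. Initially $H\le\varphi(\kappa)$, by Jensen's inequality and $h(u)\le u(1-\ln u)$. By concavity, no move increases the expectation of any term of $H$.

For $j\in C$ the distance $d_j$ becomes $0$ or $d_j/\lambda$. Since $-(1-u)\ln(1-u)$ is concave and vanishes at 0, the expected decrease of term $j$ is

$$h(d_j)-\lambda h(d_j/\lambda)\ge d_j\ln(1/\lambda).$$

A move of type II therefore decreases $H$ by at least $\frac14\ln\frac43>\frac1{14}$ in expectation.

The expected total number of moves is thus at most $14\varphi(\kappa)+4\le t/2$. Markov's inequality completes the proof. ∎

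Proposition 2 applies Lemma 1 to sets of increasing size.

**Proposition 2.** Let $f$ be an affine function, $\beta\ge1$, $e_0\ge\dots\ge e_p$ and $G_1,\dots,G_p\subseteq J$. Suppose that

(1) $f\le e_0$ on $P$, and $f\le e_i$ at every point of $P$ that is integral on $G_i$;

(2) $X(G_i)\le\beta2^i$ at every point of $P$ with $f>e_p$.

If $p=0$ or $r\ge960\beta\varphi(2^p)$, then on $T^r(P)$

$$f\le e_p+\sum_{i=1}^p4^{-i}(e_{p-i}-e_p).$$

**Proof.** Start from a point of $T^r(P)$. In stage $j=1,\dots,p$, apply Lemma 1 to $G_j$ with $\kappa=\beta2^j$, at most $2(p-j+1)$ times, until the point is integral on $G_j$. Stop the whole process if a stage fails, or if $f\le e_p$ before an application. By condition (2), every application is legitimate.

Stage $j$ fails with probability at most $4^{-(p-j+1)}$. Coordinates equal to 0 or 1 never change, since means are preserved. Hence $f\le e_{j-1}$ upon such a failure. In all other cases the final value is at most $e_p$. Taking expectations gives the bound.

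Finally, $\varphi(\beta2^{p-i})\le\beta(i+1)2^{-i}\varphi(2^p)$. So the number of rounds used is at most

$$80\beta\varphi(2^p)\sum_{i\ge0}(i+1)^22^{-i}=960\beta\varphi(2^p).\qquad∎$$

**Note.** Let $r\geq 1$ and $L=\log_2(n/r)\ge2$. Choose $\eta\in(0,1)$ with $960\beta\eta(2+\ln(1/\eta))\le1$, and put $\kappa=\eta r/L$. Then

$$\varphi(\kappa)\le\kappa\big(2L+\ln(1/\eta)\big)\le r/(960\beta).$$

Taking $2^p$ to be the largest power of two not exceeding $\max\{1,\kappa\}$, we can apply Proposition 2 with

$$\frac{\eta r}{2L}\le2^p\le n. \tag{3}$$

## 4. PROGRAMS WITH A FIXED NUMBER OF CONSTRAINTS

We first construct a knapsack constraint that resists tightening. Let $J_1,J_2,J_3$ be disjoint sets with $|J_1|=|J_2|=N$ and $|J_3|=M=16r$, where $r\ge1$. Let $1\le k<N$ and write $ax=X(J_1)+2X(J_2)$. For $0<\delta<1/M$, let $P_\delta$ be the LP relaxation of

$$ax+\delta\big(X(J_3)-M/2\big)\le3k. \tag{4}$$

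Its 0-1 solutions are

$$S=\{x\in\{0,1\}^{2N+M}\mid ax\le3k-1,\ \text{ or }\ ax=3k\text{ and }X(J_3)\le M/2\}.$$

Thus $S$ and $R$ do not depend on $\delta$. The items of $J_3$ imitate a continuous variable, which is a known obstacle for split cuts, see Cook et al. (1990).

Let $Z$ be the set of 0-1 vectors on $J_1\cup J_2$ with exactly $k$ ones in each of $J_1$ and $J_2$. Put $B=\binom Nk$ and $E=2(N+1)^2B$. Note that $|Z|=B^2$.

**Definition 4.** For $0\le i\le r$, a point $x$ is an **$i$-state** if there are $\emptyset\ne Y\subseteq Z$, $D\subseteq J_3$ and a number $\theta$ such that

- on $J_1\cup J_2$, $x$ is the average of the vectors in $Y$;
- $x$ is integral on $D$, and $|D|\le M/4-4i$;
- $x_j=\theta$ for all $j\in J_3\setminus D$, where

$$\frac14\le\theta\le\frac34-\frac{\min\{|Y|,2^iE\}}{2|Y|}. \tag{5}$$

For $i\ge1$, every $i$-state is an $(i-1)$-state. Let $F(x)$ be the smallest face of the unit cube containing $x$. Call an index $j$ **free** if $0<x_j<1$.

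Lemma 2 shows that a state outside the integer hull can be improved in every cover direction within its face.

**Lemma 2.** Let $x\notin\operatorname{conv}S$ be a 0-state and let $F=F(x)$. Then

(1) $S\cap F$ affinely spans $F$ and contains a point $w$ with $aw<3k$;

(2) if $\sigma$ has entries in $\{0,\pm1\}$ and is non-zero at some free index, then $\sigma w>\sigma x$ for some $w\in S\cap F$.

**Proof.** If $|Y|\le E$, then $\theta=1/4$ and $X(J_3)\le M/2$. As $M/2$ is an integer, this gives $x\in\operatorname{conv}S$. Hence $|Y|>E$.

Extend each $z\in Y$ by the values of $x$ on $D$ and by zeros on $J_3\setminus D$. The extended vectors lie in $S\cap F$. They remain there when up to four free indices of $J_3$ are raised to 1, because $|D|+4\le M/2$.

(1) Let $w$ be the vertex of $F$ that is zero at all free indices. Each free index of $J_1\cup J_2$ equals 1 in some $z\in Y$. So $aw<3k$, and $w$ stays feasible when any one free index is raised to 1.

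(2) Let $q$ be the number of free indices of $J_3$ at which $\sigma$ is non-zero.

Suppose that $q\ge1$. Take $z\in Y$ maximizing $\sigma z$, and give these $q$ indices their best 0-1 values. The resulting value is at least $\sigma x+q/4$. If $q\le4$, this vector is feasible.

If $q\ge5$, also lower a free index of $J_1\cup J_2$ from 1 to 0. Such an index exists, since $Y$ contains another vector with the same number of ones. The result is feasible and has value at least $\sigma x+1/4$.

Now suppose that $q=0$ and that claim (2) fails. Then every $z\in Y$ maximizes $\sigma$ over $S\cap F$. No free index has $\sigma_j=-1$, since lowering it would improve some $z\in Y$.

Let $C\ne\emptyset$ be the set of free indices with $\sigma_j=1$. All $z\in Y$ have the same number of ones in $C$. This number is less than $|C|$, because the indices of $C$ are free. Each $z\in Y$ therefore satisfies two restrictions.

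- It has at most one free 1 outside $C$. Otherwise two such items could be exchanged for an item of $C$.
- It has no 1 in $C\cap J_2$, or at most one 0 in $C\cap J_1$. Otherwise an item of $C\cap J_2$ could be exchanged for two items of $C\cap J_1$.

In the first alternative there are at most $N+1$ possibilities for $z$ on $J_2$. In the second there are at most $(N+1)^2$ possibilities for $z$ on $J_1$. Hence $|Y|\le E$, a contradiction. ∎

Let $Q_i$ be the set of points that belong to $T^i(P_\delta\cap R)$ for all sufficiently small $\delta>0$. This set is convex and contains $S$.

**Proposition 3.** Every $i$-state $x$ lies in the closure of $Q_i\cap F(x)$.

**Proof.** We use induction on $i$. We may assume that $x\notin\operatorname{conv}S$. Write $F=F(x)$.

Let $i=0$. Then $x\in R$. Indeed, claim (2) of Lemma 2 handles the inequalities that are non-constant on $F$, and the others hold because $S\cap F\ne\emptyset$. With $w$ as in claim (1), every point $y=(1-\mu)x+\mu w$, $0<\mu\le1$, lies in $R\cap F$ and satisfies $ay<3k$. So $y\in Q_0$.

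Let $i\ge1$. For each slack $s$, put

$$U_s=\operatorname{conv}\big(Q_{i-1}\cap F\cap(\{s\le0\}\cup\{s\ge1\})\big).$$

It suffices to show that $x\in\operatorname{cl}U_s$ for every $s$. To see this, take $w_0$ in the relative interior of $\operatorname{conv}(S\cap F)$. By Lemma 2, $w_0$ lies in the relative interior of every $U_s$. So the segment from $w_0$ to $x$, excluding $x$, would lie in every $U_s$. There are finitely many slacks and each convex combination is finite, so the segment would lie in $Q_i$.

We first observe the following.

(∗) *Every $(i-1)$-state $y\in F$ with $s(y)\notin(0,1)$ lies in $\operatorname{cl}U_s$.*

By induction, $y\in\operatorname{cl}(Q_{i-1}\cap F(y))$. Thus (∗) is clear if $y\in\operatorname{conv}S$ or if $s$ is constant on $F(y)$. Otherwise, Lemma 2 lets us move $y$ arbitrarily little towards a point of $S\cap F(y)$ so that $s<0$ or $s>1$. The moved point is still in $\operatorname{cl}(Q_{i-1}\cap F)$. As the inequality is strict, it is in $\operatorname{cl}U_s$. This proves (∗).

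By (∗) we may assume that $0<s(x)<1$. Let $D'$ be the set of indices of $J_3\setminus D$ that occur in $s$.

*Case $|D'|\ge4$.* Changing four of these coordinates by $\pm1/4$ expresses $x$ as the midpoint of two points with slacks $s(x)-1<0$ and $s(x)+1>1$. Each is a convex combination of $(i-1)$-states in $F$, obtained by adding the four indices to $D$. So both points lie in $\operatorname{cl}(Q_{i-1}\cap F)$, and hence in $\operatorname{cl}U_s$.

*Case $|D'|\le3$.* First write $x$ as a convex combination of points that are integral on $D'$ and unchanged elsewhere. For each such point, partition $Y$ into $Y_0$ and $Y_1$, according to whether substituting $z\in Y$ gives $s\le0$ or $s\ge1$. Discard an empty part. We have

$$\sum_l\min\{|Y_l|,2^{i-1}E\}\le\min\{|Y|,2^iE\}.$$

Hence there are numbers $\theta_l$ satisfying (5) for $Y_l$ and $i-1$, with $\sum_l|Y_l|\theta_l=|Y|\theta$. Changing $\theta$ to $\theta_l$ on $J_3\setminus(D\cup D')$ does not affect $s$. So $x$ is a convex combination of states to which (∗) applies. ∎

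Theorem 1 determines the rate of convergence. Let $z_r$ denote the optimal value of the LP relaxation after $r$ rounds.

**Theorem 1.** Let $\log_2n\le r\le n/512$.

(1) There is a constant $K_m$, depending only on $m$, such that every packing or covering program with $m$ constraints and at most $n$ variables satisfies

$$\frac{|z_r-z^*|}{z^*}\le K_m\frac{\log_2(n/r)}r.$$

(2) There are a packing program and a covering program, each with one constraint and at most $n$ variables, such that

$$\frac{|z_r-z^*|}{z^*}\ge\frac{\log_2(n/r)}{160\,r},$$

even if the rounds start from $P\cap R$.

**Proof.** Put $L=\log_2(n/r)\ge9$.

(1) Let $G_i=\{j\mid c_j>2^{-i}z^*\}$. Let $f=cx/z^*-1$ for packing and $f=1-cx/z^*$ for covering. We use the standard rounding argument, see Frieze-Clarke (1984).

Fix 0-1 values on $G_i$. A vertex of the resulting face of $P$ has at most $m$ fractional coordinates. Rounding them down for packing, or up for covering, gives a point of $S$. So $f\le e_i=m2^{-i}$ on this face.

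Also $f\le m$ on $P$, since $G_0=\emptyset$ for packing and $f\le1$ for covering. Whenever $f>0$, we have $cx\le(m+1)z^*$, and hence $X(G_i)\le(m+1)2^i$.

Proposition 2 with $\beta=m+1$ gives $f\le2m2^{-p}$ on $T^r(P)$. The claim follows from (3).

(2) In (4), take $N=\lfloor(n-16r)/2\rfloor\ge n/3$ and $k=\lceil8r/L\rceil$. Since $r\ge L$, we have $k\le9r/L\le r$. Thus $N/k\ge2^L/3\ge2^{L/2}$, and

$$B\ge(N/k)^k\ge2^{4r}.$$

Since $N+1\le n\le2^r$, it follows that $2^rE/B^2\le2^{1-r}\le1/4$. Therefore $Y=Z$, $D=\emptyset$ and $\theta=5/8$ define an $r$-state.

Take the objective $ax+(2/M)X(J_3)$. The integer optimum is $3k+1$, while this state has value $3k+5/4$. By Proposition 3, for sufficiently small $\delta$,

$$\frac{z_r-z^*}{z^*}\ge\frac{0.24}{3k+1}\ge\frac L{160\,r}.$$

For covering, use $N-k$ in place of $k$, which leaves $B$ unchanged, and then complement all variables. Complementation commutes with $T$ and with the construction of $R$. It yields (4) with the inequality reversed. The minimum of the same objective is $3k+1$, while the complemented state has value $3k+3/4$. The same bound follows. ∎

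In particular, the integer hull of one knapsack constraint with three distinct weights can require $\Omega(n)$ rounds, even after all its maximal covers have been appended.

## 5. PACKING PROGRAMS WITH ARBITRARILY MANY CONSTRAINTS

Lemma 3 is the usual logarithmic estimate for cardinality constraints. For graphs it corresponds to the comparison of the fractional chromatic number with the Hall ratio, see Steiner (2024).

**Lemma 3.** For problem (1), if $x\in R$ and $1\le\kappa\le n$, then

$$\sum_{j:\,c_j\le z^*/\kappa}c_jx_j\le z^*\big(1+\ln(n/\kappa)\big).$$

In particular, $cx\le z^*(1+\ln n)$ on $R$.

**Proof.** For $\tau>0$, the inequality $X(\{j\mid c_j>\tau\})\le\min\{n,z^*/\tau\}$ holds on $S$, and hence on $R$. Integrate it over $0<\tau\le z^*/\kappa$. For the last claim, take $\kappa=1$ and note that variables with $c_j>z^*$ vanish on $R$. ∎

For a packing program, identify 0-1 vectors with subsets of $J$. Let $\operatorname{rk}(C)$ be the largest size of a feasible subset of $C$. Since subsets of feasible sets are feasible,

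$$R=\{x\ge0\mid X(C)\le\operatorname{rk}(C)\ \ \forall C\subseteq J\}.$$

**Definition 5.** Let $d\ge2$ and $r\ge1$ be integers, and let $0<\alpha\le1-1/d$. A packing program is **$(\alpha,d,r)$-loose** if

- $|C|/d\le\alpha\operatorname{rk}(C)$ for every $C\subseteq J$;
- $(1-\alpha)\operatorname{rk}(C)\ge rd$ for every infeasible $C\subseteq J$.

Write $u=(1/d,\dots,1/d)$. Rank inequalities of feasible sets hold on the whole cube. Hence, for a loose program,

$$x\in[0,1]^n\ \text{ and }\ \sum_j\max\{0,x_j-1/d\}\le rd\quad\Longrightarrow\quad x\in R. \tag{6}$$

**Lemma 4.** For an $(\alpha,d,r)$-loose program, $u\in T^r(R)$.

**Proof.** We show by induction on $i$ that $T^i(R)$ contains every $x\in[0,1]^n$ that agrees with $u$ outside a set $D$ with $|D|\le(r-i)d$. For $i=0$, use (6).

Let $i\ge1$. By convexity we may assume that $x$ is integral on $D$. By induction, $x\in T^{i-1}(R)$. Consider a slack with $0<s(x)<1$.

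If at most $d$ indices outside $D$ occur in $s$, write $x$ as a convex combination of points that are integral on these indices and unchanged elsewhere. Otherwise, change $d$ of these coordinates by $\pm1/d$ to write $x$ as the midpoint of two points with slacks $s(x)\pm1$.

In both cases the new points lie in $T^{i-1}(R)$ and have slack outside $(0,1)$. ∎

Lemma 5 provides loose programs in which $u$ has a large objective value.

**Lemma 5.** Fix $\varepsilon>0$. If $r\geq 1$ and $n/r$ is sufficiently large, then for some $\alpha$ and $d$ there is an $(\alpha,d,r)$-loose program with at most $n$ variables such that $P=R$, $z^*=1$ and $cu\ge(1-\varepsilon)\ln(n/r)$.

**Proof.** Fix $0<\alpha<1<\rho$. For a large integer $q$, put

$$d=\left\lceil\frac1\alpha\left(\frac{q^2\rho}{\rho-1}+2q\right)\right\rceil,\qquad t_0=\left\lceil\frac{rd}{1-\alpha}\right\rceil,\qquad t_l=\lceil t_0\rho^l\rceil.$$

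For $l=1,\dots,q$, take a group of $q^2t_l$ variables, each with profit $1/t_l$. Declare a set feasible if it has at most $t_0$ elements, or if it lies in some group $l$ and has at most $t_l$ elements. Use the rank inequalities as constraints. Then $P=R$ and $z^*=1$.

Every infeasible set has rank at least $t_0$, which gives the second condition of Definition 5.

For the first condition, let $C\subseteq J$. Each group with $t_l>\operatorname{rk}(C)$ contains at most $\operatorname{rk}(C)$ elements of $C$. If there are other groups, then $\operatorname{rk}(C)\ge t_0\ge q^2$, and their total size is at most

$$q^2\left(\frac{\rho}{\rho-1}\operatorname{rk}(C)+q\right)\le\left(\frac{q^2\rho}{\rho-1}+q\right)\operatorname{rk}(C).$$

Thus $|C|\le\alpha d\operatorname{rk}(C)$.

The number of variables is $O(rq^4\rho^q)$, so we may take $q=(1-o(1))\ln(n/r)/\ln\rho$. Then

$$cu=\frac{q^3}d=\left(\frac{\alpha(\rho-1)}{\rho\ln\rho}-o(1)\right)\ln(n/r).$$

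Choose $\alpha$ and $\rho$ sufficiently close to 1. ∎

**Theorem 2.** Let $r\ge1$ and $n/r\to\infty$. Over all packing programs with at most $n$ variables, the supremum of

$$\max\{cx\mid x\in T^r(P\cap R)\}\,/\,z^*$$

is $(1+o(1))\ln(n/r)$.

**Proof.** The lower bound follows from Lemmas 4 and 5.

For the upper bound, let $G_i=\{j\mid c_j>2^{-i}z^*\}$ for $2^i\le n$. Then $X(G_i)\le2^i$ on $R$. If $x\in P\cap R$ is integral on $G_i$, its restriction to $G_i$ is feasible. So Lemma 3 gives

$$cx/z^*\le e_i=2+\ln(n/2^i).$$

It also gives $cx/z^*\le e_0$ throughout $R$. Proposition 2, applied to $P\cap R$ with $\beta=1$, bounds the ratio by $3+\ln(n/2^p)$. By (3), this is at most $\ln(n/r)+O(\ln\ln(n/r))$. ∎

## 6. STEPS CHECKED AGAINST COVERS ONLY

In Example 1 the admissibility of $\Delta$ follows from the cover and the variable bounds, without using the current LP relaxation. We now consider the limit of procedures of this kind.

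**Definition 6.** A step is **cover-checked** if (2) holds on $R\cap\{s\ge1\}$. An inequality is **derivable** if it is obtained from inequalities valid for $P$ by finitely many non-negative combinations and cover-checked steps, each applied to inequalities obtained earlier. Let $P^\infty$ be the set of points satisfying all derivable inequalities.

Proposition 4 shows that such steps generate all implied covers. The induction is that of Hooker's (1988) generalized resolution, with rounding replaced by a tightening step.

**Proposition 4.** $P^\infty\subseteq R$. This holds even if each step must satisfy (2) on all of $[0,1]^n\cap\{s\ge1\}$.

**Proof.** Let $\Lambda$ be a set of literals $x_j$ or $1-x_j$ on distinct variables, and let $\ell(\Lambda)$ be their sum. We must derive every valid inequality $\ell(\Lambda)\ge q$, where $q$ is an integer with $1\le q\le|\Lambda|$.

The function $s=\ell(\Lambda)-q+1$ is the slack of a cover. It suffices to derive $s\ge\eta$ for some $0<\eta<1$. Indeed, the step with $g=s-\eta$ and $\Delta=1-\eta$ then gives $\eta(s-1)\ge0$.

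For $q=1$, use downward induction on $|\Lambda|$. If $|\Lambda|=n$, the unique zero of $\ell(\Lambda)$ in the cube lies outside $P$, so $\ell(\Lambda)$ has a positive minimum on $P$. Otherwise choose a variable $x_j$ not occurring in $\Lambda$. Adding the inequalities for $\Lambda\cup\{x_j\}$ and $\Lambda\cup\{1-x_j\}$ gives $\ell(\Lambda)\ge1/2$.

For $q\ge2$, deleting one literal gives a valid inequality with right-hand side $q-1$. These inequalities are derivable by induction on $q$. Their sum gives

$$\ell(\Lambda)\ge\frac{(q-1)|\Lambda|}{|\Lambda|-1}>q-1.\qquad∎$$

Proposition 5 exhibits a point that no sequence of cover-checked steps removes.

**Proposition 5.** If a packing program is $(\alpha,d,1)$-loose and $u\in P$, then $u\in P^\infty$.

**Proof.** Let $V$ be the set of vectors obtained from $u$ by setting some coordinates to zero, including $u$ itself. Then $S\cup V\subseteq P\cap R$. We show that every derivable inequality holds on $S\cup V$.

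Consider a cover-checked step in which $g\ge0$ on $S\cup V$. Inequality (2) holds at all points of $S\cup V$ with slack outside $(0,1)$. So let $x\in V$ satisfy $0<s(x)<1$, where $s(x)=k-\sigma x$. Put $\gamma=1-s(x)$.

We find $y\in S\cup V$ with $s(y)\le0$ such that

$$x'=x+\mu(x-y)\in R,\qquad\text{where }\ \mu=\frac{\gamma}{\sigma y-\sigma x}.$$

Then $s(x')=1$, so (2) holds at both $x'$ and $y$. It therefore holds at $x$, which lies between them.

Let $U^+$ and $U^-$ be the sets of indices in the support of $x$ where $\sigma_j=1$ and $\sigma_j=-1$, respectively. Thus $\sigma x=(|U^+|-|U^-|)/d$.

*Case $k\ge1$.* Here $0<\gamma\le|U^+|/d$. Let $y$ be a largest feasible subset of $U^+$. The integer $\sigma y=\operatorname{rk}(U^+)$ exceeds $\sigma x$, so $s(y)\le0$.

If $U^+$ is feasible, then $\sigma y-\sigma x\ge(1-1/d)|U^+|$. Otherwise $\sigma y-\sigma x\ge(1-\alpha)\operatorname{rk}(U^+)\ge d$. In both cases $\mu\le1/(d-1)$, whence $0\le x'_j\le1/(d-1)$ for all $j$. Since

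$$\frac{|C|}{d-1}\le\frac{\alpha d}{d-1}\operatorname{rk}(C)\le\operatorname{rk}(C)\qquad\forall C\subseteq J,$$

we have $x'\in R$.

*Case $k\le0$.* Here $|U^-|>|U^+|$. Obtain $y\in V$ from $x$ by setting $U^-$ to zero, so that $\sigma y\ge0\ge k$. Then $x'$ is obtained by adding $\gamma/|U^-|$ to each coordinate of $x$ in $U^-$.

If $|U^-|\ge2$, these coordinates stay at most 1. If $|U^-|=1$, then $U^+=\emptyset$ and $\gamma=1-1/d$, so the coordinate becomes 1. In both cases $x'\in R$ by (6). ∎

**Theorem 3.**

(1) For every program (1) with $c\ge0$ and $z^*>0$, we have $cx\le(1+\ln n)z^*$ on $P^\infty$.

(2) There are packing programs with at most $n$ variables for which $\max\{cx\mid x\in P^\infty\}\ge(1-o(1))z^*\ln n$.

(3) Let $a_1,\dots,a_n$ be independent and uniform on $[0,1]$. For the constraint $\sum_ja_jx_j\le\frac14\sum_ja_j$, we have $P^\infty\ne\operatorname{conv}S$ with probability tending to one.

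**Proof.** (1) This follows from Proposition 4 and Lemma 3.

(2) This follows from Proposition 5 and Lemma 5 with $r=1$.

(3) With probability tending to one, the $j$-th smallest weight is $j/n+o(1)$, uniformly in $j$. The capacity is then $n/8+o(n)$.

Let $|C|=\gamma n$. The $i$-th lightest item of $C$ weighs at most $(n-|C|+i)/n+o(1)$. So the $\lceil|C|/3\rceil$ lightest items of $C$ weigh at most

$$\left(\frac\gamma3-\frac{5\gamma^2}{18}\right)n+o(n)\le\frac n{10}+o(n).$$

Hence $|C|\le3\operatorname{rk}(C)$ for all $C$. Also, every set of at most 16 items is feasible. The program is therefore $(3/4,4,1)$-loose, and $u=(1/4,\dots,1/4)\in P^\infty$ by Proposition 5.

The point $u$ satisfies the constraint with equality. Almost surely no 0-1 point does, so $u\notin\operatorname{conv}S$. ∎

## 7. CONCLUSIONS

We have determined the worst-case strength of iterated tightening along covers under two ways of checking a step. Cover-checked steps generate every implied cover. Their limit nevertheless has worst ratio $(1+o(1))\ln n$ for maximization, and the complete description in Example 1 does not extend to all knapsack constraints.

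Checking against the current LP relaxation gives any fixed accuracy in $O(\log n)$ rounds for packing and covering programs with a fixed number of constraints. For sufficiently small accuracy this order cannot be improved, even by appending all maximal covers first.

These results concern the strength of relaxations. A round may append exponentially many inequalities, so we do not obtain a polynomial-time algorithm. The lower bound of Theorem 1 uses a very small coefficient $\delta$, and the programs of Lemma 5 are written with exponentially many constraints. Procedures that check a step by solving a knapsack problem exactly, as in Escudero et al. (1998), are not analyzed here. The best dependence of $K_m$ on $m$ remains open.
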